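# How Many Partial Least Squares Factors Does a Weak Factor Structure Require?

Claude

*Autonomous unpublished manuscript*

JEL classification: C22, C38, C53, C55

**Abstract**

We determine how many factors partial least squares (PLS) regression needs when the predictors are weakly correlated. There are $N$ standardized predictors whose absolute cross-correlations sum to at most $s$, where $s\to\infty$ and $s/N\to0$, and no regression coefficient exceeds $N^{-1/2}$ in absolute value. We prove that $k$ PLS factors attain the best linear forecast uniformly over this class if and only if $\min(s^2/N,\,s/k^5)\to0$. One factor is therefore enough when $s=o(\sqrt N)$, but no multiple of $N^{1/10}$ is enough once $s$ is of order $\sqrt N$. When $s/\sqrt N\to\infty$, the worst-case excess mean squared error is $1/(1+\sqrt{6k^5/s})+o(1)$. Both results hold for population moments. They also hold, with the loss capped at one, for PLS estimated from independent Gaussian observations whenever $N/T\to0$. In that sampling framework, a single factor with clipped weights attains the best forecast over the whole class.

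Key words: forecasting, partial least squares, weak factors, number of factors, conjugate gradients

## 1 Introduction

Forecasters who follow hundreds of series usually compress them into a few linear combinations. When a few pervasive factors drive both the predictors and the target, principal components do this well (Stock and Watson (2002)). The situation is less clear when co-movement is weak and each series carries a little information of its own.

Groen and Kapetanios (2009), henceforth GK, recommend partial least squares (PLS) for this case. They call a factor structure weak if the sum $s$ of all absolute cross-correlations among the $N$ predictors is $o(N)$. Their Theorem 2 states that one PLS factor then delivers the best fit, provided that the regression coefficients are of comparable size. We ask how the number of PLS factors that is needed depends on $s$.

One factor turns out to suffice uniformly only when $s=o(\sqrt N)$, so that GK's theorem requires a stronger hypothesis. At $s\asymp\sqrt N$ the requirement jumps, and from there on the number of factors must grow faster than $s^{1/5}$. For $\sqrt N\ll s\ll N$ we obtain the entire worst-case error curve, including its constant. We establish these results first for population moments and then for independent Gaussian samples with $N/T\to0$. We also show that clipping the weights of the first factor restores GK's conclusion under their dependence condition.

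Earlier work on PLS with many predictors addresses different questions. Kelly and Pruitt (2015) and Ahn and Bae (2022) let a fixed number of common factors drive the target, and Cook and Forzani (2019) assume that a fixed number of components is exact in the population. Carrasco and Rossi (2016) derive rates in ill-posed and approximate factor models. Del Val *et al.* (2023) bound the distance between PLS and least squares for a given eigenvalue distribution.

The closest results concern the conjugate gradient method, of which PLS is an instance. Axelsson and Lindskog (1986) spend one iteration on each outlying eigenvalue, and Spielman and Woo (2009) turn this into an iteration count involving the cube root of the trace. Liu *et al.* (2023) give upper and lower bounds under general Schatten norm constraints that match up to logarithms. Velikanov and Yarotsky (2022) give tight orders for power-law spectra. The sufficiency of roughly $s^{1/5}$ factors can be deduced from these arguments.

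We add three things to this literature. The first is an inequality with the best possible constant. The second is a matching lower bound for correlation matrices with small entrywise norm and equal regression coefficients; these restrictions are not spectral, and they produce the threshold at $\sqrt N$. The third is a proof that the lower bound survives estimation error.

Section 2 sets out the framework, Section 3 contains the population results, and Section 4 treats estimated factors. Section 5 concludes. Proofs are in the Appendices.

## 2 PLS Regression under a Weak Factor Structure

Consider the forecasting equation

$$y_t=\alpha'x_t+\epsilon_t,\qquad t=1,\dots,T. \tag{1}$$

All variables have mean zero, $\epsilon_t$ is uncorrelated with $x_t$, and the $N$ predictors have unit variances and correlation matrix $\Sigma$, which may be singular. We write $\|A\|_1=\sum_{i,j}|a_{ij}|$ and $\|a\|_A^2=a'Aa$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\iota$ is a vector of ones. The forecast $a'x_t$ has excess mean squared error $L(a)=\|a-\alpha\|_\Sigma^2$.

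PLS with $k$ factors is least squares over the Krylov space $\mathcal K_k=\operatorname{span}(\Sigma\alpha,\dots,\Sigma^k\alpha)$; see Helland (1988). With population moments its excess error is therefore

$$e_k=e_k(\Sigma,\alpha)=\min_{p\in\mathcal P_k}\alpha'\Sigma\,p(\Sigma)^2\alpha, \tag{2}$$

where $\mathcal P_k$ is the set of polynomials of degree at most $k$ with $p(0)=1$. We use (2) for any positive semidefinite matrix. The sequence $e_k$ is nonincreasing, and $e_0$ is the predictable variance of $y_t$.

**Assumption 1** *The pair $(\Sigma,\alpha)$ belongs to the class $\mathcal D(N,s)$ defined by*

$$\|\Sigma-I\|_1\le s,\qquad \max_i|\alpha_i|\le N^{-1/2},$$

*where $s=s_N\to\infty$ and $s/N\to0$.*

**Remark 1** This is the setting of GK's Assumption 4, with the amount of dependence made explicit and the scale of the target normalized. It implies $e_0\le1+s/N$, and $e_0\to1$ if $\alpha=\iota/\sqrt N$. An excess error near one thus means that PLS does no better than the unconditional mean.

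**Remark 2** One factor need not be enough. Let $m$ predictors have pairwise correlation $1/2$, let all other correlations be zero, and let $\alpha=\iota/\sqrt N$. Put $\lambda=(m+1)/2$, $w_1=1-m/N$ and $w_2=\lambda m/N$. Then

$$e_1=\min_c\{w_1(1-c)^2+w_2(1-c\lambda)^2\}=\frac{w_1w_2(\lambda-1)^2}{w_1+w_2\lambda^2},$$

which tends to one if $N^{1/4}\ll m\ll N^{1/2}$. This design is of the form of GK's equation (10) and satisfies their Assumption 4, so it contradicts their Theorem 2. Their step (B.3) takes every $\operatorname{Cov}(x_{it},y_t)$ to be $O(N^{-1/2})$, whereas inside the block this covariance is $\lambda/\sqrt N$. All our references are to the September 2009 version of GK, and we make no claim about later revisions.

## 3 The Number of PLS Factors: Theory

### 3.1 A Sharp Inequality

Our first result does not use Assumption 1.

**Theorem 1** *Let $\Sigma$ be positive semidefinite with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For every $\alpha$ and every $k\ge1$ with $e_k>0$,*

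$$\frac1{e_k}\ \ge\ \frac1{e_0}+\frac1{\|\alpha\|^2}\sqrt{\frac{6k^5}{\lambda_1^2+\dots+\lambda_k^2}}. \tag{3}$$

*The constant 6 cannot be increased.*

**Proof:** See Appendix A.

### 3.2 The Worst Case under Weak Dependence

Define

$$R_k=\sup_{\mathcal D(N,s)}e_k,\qquad \gamma=\frac s{\sqrt N},\qquad \kappa=\sqrt{\frac{6k^5}s}.$$

We write $\sim$ when a ratio tends to one, and $\asymp$ when it eventually lies between two positive absolute constants.

**Theorem 2** *Let Assumption 1 hold, and let $k=k_N\ge1$ satisfy $k/s\to0$. As $N\to\infty$:*

*(i) $R_k\asymp\min(1,\gamma^2)/(1+\kappa)$.*

*(ii) $R_1\sim s^2/(s^2+N)$.*

*(iii) If $k\to\infty$ and $k^5/s\to0$, then $R_k\sim s^2/(s^2+4N)$.*

*(iv) If $s/\sqrt N\to\infty$, then*

$$R_k\sim\frac1{1+\sqrt{6k^5/s}}. \tag{4}$$

*All four statements remain true if the supremum is restricted to positive definite $\Sigma$ and $\alpha=\iota/\sqrt N$.*

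**Corollary 1** *Under Assumption 1, for any sequence $k\ge1$, $R_k\to0$ if and only if $\min(s^2/N,\,s/k^5)\to0$.*

**Proof:** Both results are proved in Appendix B.

For illustration, take $s=2\sqrt N$. In the worst case one factor leaves four fifths of the predictable variance unexplained. A slowly growing number of factors lowers this to one half, and there is no further improvement as long as $k=o(N^{1/10})$.

The threshold has a simple origin. The standardized sum of $n$ uncorrelated series has correlation $n^{-1/2}$ with each of them, so listing it beside its components adds only $2\sqrt n$ to $\|\Sigma-I\|_1$. Once $s$ is of order $\sqrt N$, the panel can contain aggregates that carry a fixed share of the signal. Repeated aggregates create large eigenvalues, which PLS must remove before it can weight the components correctly. Our worst cases are stylized panels of this kind. They show what Assumption 1 can guarantee and need not be typical of actual data.

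### 3.3 Adding Strong Factors

Approximate factor models commonly restrict the idiosyncratic covariance matrix through the same norm; see Bai and Ng (2002, Assumption C). The fifth root appears there too.

**Corollary 2** *Fix $r\ge1$ and $M\ge1$. Let $\Sigma=\Lambda'\Lambda+\Omega$ be a correlation matrix, where $\Lambda$ is $r\times N$, $\Omega$ is positive semidefinite and $\|\Omega\|_1\le MN$. If $\|\alpha\|\le1$ and $k\ge1$, then*

$$e_{r+k}\le\sqrt{MN/(6k^5)}.$$

*Conversely, if $k=o(N^{1/5})$ and $N\to\infty$ through multiples of $2r$, there are such models with $\Lambda\Lambda'=NI/(2r)$, $\alpha=\iota/\sqrt N$ and $e_k/e_0\to1$.*

**Proof:** See Appendix B.

This does not conflict with results in which $r$ factors suffice. Those results let the target depend on the common factors alone, whereas (1) also lets it depend on the idiosyncratic components.

## 4 Estimated Factors

### 4.1 PLS with Sample Moments

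Let $X$ be the $T\times N$ data matrix, $\hat\Sigma=X'X/T$ and $\hat\sigma=X'y/T$. The estimator $\hat\alpha_k$ minimizes $\|y-Xa\|$ over $\operatorname{span}(\hat\sigma,\dots,\hat\Sigma^{k-1}\hat\sigma)$. We let $N$ and $T$ grow jointly.

**Assumption 2** *The vectors $(x_t',\epsilon_t)'$ are i.i.d. Gaussian, $\operatorname{Var}(\epsilon_t)$ is fixed, and $N/T\to0$. The predictors are standardized by their population moments.*

To avoid moment calculations we cap the out-of-sample loss at one, and put

$$\hat R_k=\sup_{\mathcal D(N,s)}\mathrm E\min\{1,L(\hat\alpha_k)\}.$$

**Theorem 3** *Under Assumptions 1 and 2, for any sequence $k\ge1$:*

*(i) $\hat R_k\to0$ if and only if $\min(s^2/N,\,s/k^5)\to0$.*

*(ii) If $s/\sqrt N\to\infty$, then $\hat R_k=1/(1+\sqrt{6k^5/s})+o(1)$.*

**Proof:** See Appendix C.

The lower bounds do not follow from Theorem 2 by continuity. The worst cases involve a growing number of principal components that are only faintly related to the target, and we have to rule out that sampling error cancels those relations.

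### 4.2 A One-Factor Alternative

Remark 2 traces the difficulty to a few very large marginal covariances. This suggests the following procedure, for a given $c_N\ge1$.

**Algorithm 1**

1. Clip each element of $\hat\sigma$ to the interval $[-c_N/\sqrt N,\,c_N/\sqrt N]$, and call the result $\hat w$.
2. Regress $y_t$ on $\hat w'x_t$, and let $\hat\alpha_{\rm clip}$ be the implied coefficient vector.

**Theorem 4** *Under Assumptions 1 and 2, if $c_N\ge1$ and $c_N^2s/N\to0$, then $L(\hat\alpha_{\rm clip})=o_p(1)$ uniformly over $\mathcal D(N,s)$.*

**Proof:** See Appendix C.

Marginal covariances thus contain enough information whenever $s=o(N)$, as GK argued. The difficulty lies in using them without bound as weights.

## 5 Conclusions

When no coefficient dominates and the absolute cross-correlations sum to $s=o(N)$, one PLS factor is enough below $s\asymp\sqrt N$. From that point on, the number of factors needed in the worst case grows faster than $s^{1/5}$. Above the threshold, the worst-case error follows the curve (4), both in the population and, up to $o(1)$, in Gaussian samples with $N/T\to0$. In such samples clipping removes the problem.

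Outside the cases in Theorem 2(ii)–(iv) we have found the order of the error but not its constant. Our sample results do not cover serial dependence or $N$ of the same order as $T$.

# Appendices

## A Proof of Theorem 1

We use the standard bidiagonal form of PLS (Hestenes and Stiefel (1952), Eldén (2004)). The idea of deriving rates from the orthogonality of successive gradients goes back to Nemirovsky and Yudin (1983).

Let $B=\Sigma^{1/2}$. For $j\le k$, let $u_j$ be the part of $B\alpha$ orthogonal to $B\mathcal K_j$, so that $e_j=\|u_j\|^2$. Put $g_j=Bu_j$. Then $g_j\in\mathcal K_{j+1}$, $g_j\perp\mathcal K_j$ and $\alpha'g_j=e_j>0$. The vectors $q_j=g_j/\|g_j\|$ are thus orthonormal. With $\mu_j=e_j^2/\|g_j\|^2$, Bessel's inequality gives

$$\bar\mu:=\sum_{j=0}^k\mu_j\le\|\alpha\|^2. \tag{A.1}$$

Since $u_j'Bg_j>0$, we have $e_{j+1}<e_j$. For $0\le j<k$ put

$$h_j=\frac1{e_{j+1}}-\frac1{e_j},\qquad \phi_j=\frac{u_j-u_{j+1}}{\sqrt{e_j-e_{j+1}}}.$$

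The $\phi_j$ are orthonormal, and $B\phi_j=a_jq_j-b_jq_{j+1}$, where $a_j,b_j>0$ and

$$a_j^2=\frac{e_j/e_{j+1}}{\mu_jh_j},\qquad b_j^2=\frac{e_{j+1}/e_j}{\mu_{j+1}h_j}. \tag{A.2}$$

Cauchy's interlacing theorem, applied to the $k\times k$ matrix $(\phi_i'\Sigma\phi_j)$, gives

$$\sum_{j=1}^k\lambda_j^2\ \ge\ \sum_{j=0}^{k-1}(a_j^2+b_j^2)^2+2\sum_{j=0}^{k-2}b_j^2a_{j+1}^2. \tag{A.3}$$

Expand the right side into $6k-2$ monomials with coefficient one, and split each of $a_0^4$ and $b_{k-1}^4$ into two halves. The resulting $6k$ terms have product $\Pi^{12}/16$, where $\Pi=\prod_{j<k}a_jb_j$.

Write $\bar h=\sum_{j<k}h_j=1/e_k-1/e_0$. By (A.2) and the arithmetic-geometric mean inequality,

$$\Pi^{-1}=\sqrt{\mu_0\mu_k}\,\mu_1\cdots\mu_{k-1}\prod_{j<k}h_j\le\tfrac12(\mu_0+\mu_k)\,\mu_1\cdots\mu_{k-1}\prod_{j<k}h_j\le\tfrac12\Big(\frac{\bar\mu\bar h}{k^2}\Big)^k.$$

Applying the same inequality to the $6k$ terms yields

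$$\sum_{j=1}^k\lambda_j^2\ge6k\Big(\frac{\Pi^{12}}{16}\Big)^{1/(6k)}\ge\frac{6k^5}{(\bar\mu\bar h)^2}. \tag{A.4}$$

Together with (A.1), this proves (3).

Sharpness follows from the next lemma on letting $k\to\infty$ and then $\delta\to0$. The lemma runs the construction above backwards. That conjugate gradient errors can be prescribed in this way is known (Meurant (2020)); we need a particular choice with additional moment bounds.

**Lemma 1** *Fix $\theta>0$ and $\delta\in(0,1)$. For each $k\ge3$ there are a positive definite matrix $A$ of order $k+1$ and a unit vector $v$ with*

$$e_0(A,v)=\frac1\theta,\qquad e_k(A,v)=\frac1{1+\theta},\qquad \operatorname{tr}A^2\sim\frac{6k^5}{(1-\delta)^4}\quad(k\to\infty).$$

*Let $\nu_0\le\dots\le\nu_k$ be the eigenvalues of $A$, and $\pi_j$ the squared coordinates of $v$ in an orthonormal eigenbasis. With $C$ depending only on $\theta$ and $\delta$,*

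$$\sum_j\nu_j^{-1}\le1+\theta,\qquad \nu_k\le Ck^2,\qquad\sum_j\pi_j\nu_j^5\le C,\qquad\sum_j\nu_j^2\sqrt{\pi_j}\le C. \tag{A.5}$$

**Proof:** Set $\mu_0=\mu_1=h_0=h_1=\delta/2$, and

$$\mu_j=\frac{1-\delta}{k-1}\quad(2\le j\le k),\qquad h_j=\frac{1-\delta}{k-2}\quad(2\le j<k).$$

Define $f_j$ by $1/f_j=\theta+\sum_{i<j}h_i$ for $j\le k$, and let $f_{k+1}=0$. With $q_0,\dots,q_k$ the standard basis, put

$$u_j=\sum_{i\ge j}\sqrt{f_i-f_{i+1}}\,q_i,\qquad v=\sum_j\sqrt{\mu_j}\,q_j.$$

Define $G$ by $G'u_j=f_jq_j/\sqrt{\mu_j}$, and let $A=G'G$. For $j<k$ we have $G'q_j=a_jq_j-b_jq_{j+1}$, with $a_j,b_j$ given by (A.2) with $f$ in place of $e$. Also $G'q_k=a_kq_k$ with $a_k^2=f_k/\mu_k$.

Since $u_j'Gv=f_j=u_j'u_0$ for every $j$, we have $Gv=u_0$. Hence $e_0(A,v)=f_0$, and $Av$ is a nonzero multiple of $q_0$. The matrix $A$ is tridiagonal with nonzero off-diagonal entries, so $\mathcal K_k=\operatorname{span}(q_0,\dots,q_{k-1})$. The invertible upper triangular matrix $G$ maps this space onto itself. Thus $e_k(A,v)$ is the squared distance from $u_0$ to $\mathcal K_k$, which is $f_k=1/(1+\theta)$.

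For $2\le j<k$, both $a_j^2$ and $b_j^2$ equal $(1+O(1/k))k^2/(1-\delta)^2$, uniformly in $j$. The remaining ones are $O(k)$. This gives the bound on $\nu_k$. It also gives the formula for $\operatorname{tr}A^2$, which equals the right side of (A.3) with $k+1$ in place of $k$ and $b_k=0$.

Next, $\operatorname{tr}A^{-1}=\sum_j\|(G')^{-1}q_j\|^2=\sum_j\mu_j/f_j\le1+\theta$. The quantity $v'A^5v=\|GA^2v\|^2$ involves only $f_0,\mu_0,a_0,b_0,a_1$, none of which depends on $k$. The last bound in (A.5) follows from the first and third by the Cauchy–Schwarz inequality. ∎

## B Proof of Theorem 2 and Its Corollaries

Passing to subsequences, we may assume that $\gamma$ and $\kappa$ converge in $[0,\infty]$.

### B.1 Upper Bounds

Let $\Delta=\Sigma-I$ and $\beta=\Delta\alpha$. Correlations are at most one in absolute value, so

$$\operatorname{tr}\Delta^2\le s,\qquad|\alpha'\Delta\alpha|\le s/N,\qquad\max(\|\beta\|,\|\beta\|_\Sigma)\le\|\beta\|_1\le\gamma. \tag{B.1}$$

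In particular $(\sum_{j\le k}\lambda_j^2)^{1/2}\le\sqrt s+\sqrt k\sim\sqrt s$. Theorem 1 gives $e_k\le(1+o(1))/(1+\kappa)$, which is the upper bound in (iv).

Restricting (2) to multiples of $1-\lambda$ gives $e_k(\Sigma,\alpha)\le e_{k-1}(\Sigma,\beta)$. By (B.1), and by Theorem 1 if $k\ge2$, this is at most $C\gamma^2/(1+\kappa)$. The upper bound in (i) follows.

For (ii) and (iii) we may take $\gamma$ bounded, since otherwise $e_0\le1+o(1)$ suffices. Put $\bar\lambda=1+\sqrt{s/k}\to\infty$. Fewer than $k$ eigenvalues of $\Sigma$ exceed $\bar\lambda$. Let $P$ project onto the eigenspaces of the others, and let $z=PB\beta$. For $c\in[0,1]$, the polynomial $(1-c\lambda)\prod_{\lambda_j>\bar\lambda}(1-\lambda/\lambda_j)$ shows that

$$e_k\le\|(1-c)PB\alpha-cz\|^2.$$

The cross product satisfies

$$(PB\alpha)'z=\alpha'P(\Delta+\Delta^2)\alpha\ge\alpha'\Delta\alpha-\alpha'(I-P)\Delta\alpha\ge-\frac sN-\frac{\gamma^2}{\bar\lambda-1}=-o(1).$$

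If $\|z\|\le(1+o(1))\bar\gamma$, the choice $c=1/(1+\bar\gamma^2)$ therefore gives

$$e_k\le(1+o(1))\{(1-c)^2+c^2\bar\gamma^2\}+o(1)(1-c)=(1+o(1))\frac{\bar\gamma^2}{1+\bar\gamma^2}.$$

By (B.1) we can always take $\bar\gamma=\gamma$, which gives the upper bound in (ii).

For (iii) we show that $\bar\gamma=\gamma/2$ is allowed when $k\to\infty$. If $z\neq0$, put $\rho=Bz/\|z\|$. Then $\|z\|=\rho'\Delta\alpha$, $|\rho_i|\le1$ and $\|\rho\|^2\le\bar\lambda$. For fixed $\delta>0$, at most $\bar\lambda/\delta^2$ indices have $|\rho_i|>\delta$. Separating the pairs of such indices from all other pairs,

$$\sqrt N\|z\|\le\sum_{i<j}(|\rho_i|+|\rho_j|)|\Delta_{ij}|\le\frac{(1+\delta)s}2+\frac{\bar\lambda^2}{\delta^4}.$$

As $\bar\lambda^2=o(s)$ and $\delta$ is arbitrary, the claim follows.

### B.2 From Spectra to Correlation Matrices

**Lemma 2** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Given positive nodes $\lambda_1,\dots,\lambda_J$ and positive weights $w_1,\dots,w_J$, put*

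$$W=\frac{\max(\sum_jw_j,\ \sum_jw_j/\lambda_j)}{1-\delta},\qquad n=\lceil NW\rceil,\qquad Q=\sum_j(\lambda_j+C_\delta)^2.$$

*There is a correlation matrix $\Sigma_0$ of order at most $NW+Q$ such that $\iota'\Sigma_0\iota=n$ and*

$$\|\Sigma_0-I\|_1\le2\sqrt{NW}\sum_j\{(1+\delta)\lambda_j+C_\delta\}+Q. \tag{B.2}$$

*It has orthonormal eigenvectors $\xi_j$ with eigenvalues $\lambda_j$ and $\lambda_j(\iota'\xi_j)^2=nw_j/W$. Its other eigenvalues are at most $C_\delta$.*

**Proof:** Let $S=\operatorname{diag}(\lambda_1,\dots,\lambda_J,1/\delta)$. Let $\chi\in\mathbb R^{J+1}$ be a unit vector with $\chi_j^2=w_j/W$ for $j\le J$. Then $\chi'S^{-1}\chi\le(1-\delta)+\delta=1$, so $S-\chi\chi'$ is positive semidefinite. Write it as $\sum_j\eta_j\phi_j\phi_j'$ with orthonormal $\phi_j$. When both lists are ordered, each $\eta_j$ is at most the corresponding eigenvalue of $S$.

We take $\Sigma_0=Z'Z$, where the columns of $Z$ are unit vectors of two kinds.

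- *Components.* Adjoin $n-1$ new dimensions. In their span with $\chi$, take an orthonormal basis whose sum is $\sqrt n\chi$. Each basis vector projects onto $\mathbb R^{J+1}$ as $\chi/\sqrt n$.
- *Aggregates.* Write $\eta_j=2m_j+r_j$ with $m_j$ an integer and $0\le r_j<2$. Take $m_j$ copies each of $\phi_j$ and $-\phi_j$. Take also the four vectors $\pm\sqrt{r_j/4}\,\phi_j\pm\sqrt{1-r_j/4}\,\phi_j^*$, where $\phi_j^*$ is a unit vector in a further new dimension.

Then $Z\iota=\sqrt n\chi$ and $ZZ'=S\oplus I_{n-1}\oplus\operatorname{diag}(4-r_j)$. The spectral claims follow, with $\xi_j$ the normalized $j$th row of $Z$.

The $j$th group of aggregates has at most $\eta_j+4$ members, and different groups are orthogonal. Hence

$$\|\Sigma_0-I\|_1\le2\sqrt n\sum_j(\eta_j+2\sqrt{\eta_j})+\sum_j(\eta_j+4)^2\le2\sqrt{NW}\sum_j(\eta_j+2\sqrt{\eta_j})+\sum_j(\eta_j+6)^2.$$

Using $2\sqrt\eta\le\delta\eta+1/\delta$ and the bounds on the $\eta_j$, we obtain (B.2). The order is at most $n+\sum_j(\eta_j+4)\le NW+Q$. ∎

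Below we place such blocks on the diagonal of $\Sigma$, fill the remaining positions with uncorrelated predictors, and set $\alpha=\iota/\sqrt N$. Each block contributes at least $\sum_jw_jp(\lambda_j)^2$ to the objective in (2).

### B.3 Lower Bounds

*Parts (i) and (iv).* Fix $\delta\in(0,1)$, $\theta>0$ and $D\ge1$, and let $\omega\in(0,1]$. Put $\tau=\kappa/(1-\delta)^3$, and suppose that $\theta\tau\ge1$, which forces $k\to\infty$. From Lemma 1 form

$$\lambda_j=\nu_j/\tau,\qquad w_j=\omega\pi_j\lambda_j\qquad(0\le j\le k).$$

Then

$$\min_{p\in\mathcal P_k}\sum_jw_jp(\lambda_j)^2=e^*:=\frac\omega{\tau(1+\theta)}. \tag{B.3}$$

Call $j$ *low* if $\nu_j\le D$, and *high* otherwise. By (A.5) there are at most $D(1+\theta)$ low indices. Put them in one block with weights $w_j$; this block has $W\le\omega/(1-\delta)$.

Give each high index its own block with the larger weight $w_j^*=D\nu_jw_j$. The enlargement is needed only in Appendix C. Such a block has $W\le CD\omega\pi_j\nu_j^2$.

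By (A.5), the values of $W$ for the high blocks sum to at most $C\omega/D^2$. Also by (A.5), the first terms in (B.2), summed over all blocks, are at most $C_D\sqrt{N\omega}$. Here $C$ depends only on $(\delta,\theta)$, and $C_D$ depends also on $D$. The terms $Q$ sum to at most

$$\big(\sqrt{\operatorname{tr}A^2}/\tau+C_\delta\sqrt{k+1}\big)^2=\{(1-\delta)^2+o(1)\}s.$$

For large $N$ the design therefore belongs to $\mathcal D(N,s)$, and has $e_k\ge e^*$, provided that

$$\limsup\ \omega\Big(\frac1{1-\delta}+\frac C{D^2}\Big)<1,\qquad \limsup\ \frac{C_D\sqrt\omega}\gamma+(1-\delta)^2<1. \tag{B.4}$$

We use two choices of parameters that satisfy (B.4).

**Choice A.** If $\gamma\to\infty$ and $\kappa\to\kappa_0\in(0,\infty]$, take $\theta=\delta+1/\kappa_0$, $\omega=(1-\delta)^2$ and any sufficiently large $D$. Then

$$e^*=\frac{(1-\delta)^5}{\kappa(1+\delta+1/\kappa_0)}.$$

Since $\kappa(1+1/\kappa_0)\sim1+\kappa$, letting $\delta\to0$ proves (iv). If $\kappa_0=0$, increase $k$ so that $\kappa$ has an arbitrarily small positive limit, and use monotonicity in $k$.

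**Choice B.** If $\kappa\ge1$, take $\delta=1/2$, $\theta=1$, any fixed $D$, and $\omega=c_D\min(1,\gamma^2)$ with $c_D$ small. Then $e^*=\omega/(16\kappa)$, which proves (i). If $\kappa<1$, first increase $k$ to the least integer for which $\kappa\ge1$.

*Part (ii).* Let $m=\lfloor\sqrt s\rfloor$ predictors be identical and all others uncorrelated. The formula in Remark 2, now with $\lambda=m$, gives $e_1\sim\gamma^2/(1+\gamma^2)$.

*Part (iii).* By (iv) we may take $\gamma$ bounded. Fix $\delta$ and a large $M$, let $\bar\gamma=(1-\delta)^2\gamma/2$, and apply Lemma 1 with $\theta=1$. Use one block with node $M$ and weight $\bar\gamma^2/M^2$. For each $j$ use a further block with node $\lambda_j=M^4\nu_j\ge M^4/2$ and weight $\bar\gamma^2\pi_j\nu_j/M^{12}$.

By (B.2) and (A.5), with $C$ independent of $M$,

$$\|\Sigma-I\|_1\le s\{(1+\delta)(1-\delta)^{3/2}+C/M\}+O(M^8k^5).$$

This is below $s$ if $M$, and then $N$, is large. The blocks occupy a fraction $O(M^{-2})+o(1)$ of the panel, which we may take to be below $\delta$. The objective in (2) is therefore at least

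$$V^2=(1-\delta)p(1)^2+\frac{\bar\gamma^2}{M^2}p(M)^2+\frac{\bar\gamma^2}{M^{12}}\sum_j\pi_j\nu_jp(\lambda_j)^2.$$

Write $p(\lambda)=p_1(\lambda)+(1-\lambda)(1-\lambda/M)p_2(\lambda)$, where $p_1$ is the linear interpolant of $p$ at $1$ and $M$. By Cauchy–Schwarz,

$$|p_1(0)|=\frac{|Mp(1)-p(M)|}{M-1}\le\frac M{M-1}\Big(\frac1{1-\delta}+\frac1{\bar\gamma^2}\Big)^{1/2}V.$$

Also $|p_1(\lambda_j)|\le C\lambda_jV/\bar\gamma$, so that

$$|p_2(\lambda_j)|\le C\{M^{-7}|p(\lambda_j)|+M^{-3}V/\bar\gamma\}.$$

Lemma 1 gives $\sum_j\pi_j\nu_j=1$ and $p_2(0)^2\le2\sum_j\pi_j\nu_jp_2(\lambda_j)^2$. Hence $|p_2(0)|\le CV/(M\bar\gamma)$. Since $p_1(0)+p_2(0)=1$,

$$V^2\ge(1+C/M)^{-2}\Big(\frac1{1-\delta}+\frac1{\bar\gamma^2}\Big)^{-1}.$$

Letting $M\to\infty$ and then $\delta\to0$ proves (iii).

*Positive definiteness.* When $e_k>0$, the vectors $B\Sigma\alpha,\dots,B\Sigma^k\alpha$ are linearly independent, because $e_0>\dots>e_k$. So $e_k$ is continuous at $\Sigma$. We may therefore replace $\Sigma$ by $(1-\eta)\Sigma+\eta I$ with $\eta>0$ arbitrarily small, and this does not increase $\|\Sigma-I\|_1$. ∎

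### B.4 The Corollaries

Corollary 1 follows from Theorem 2(i) and monotonicity, after replacing $k$ by $\min(k,\lceil\sqrt s\rceil)$.

For Corollary 2, let $P$ project off the first $r$ eigenvectors of $\Sigma$. Multiplying a polynomial by $1-\lambda/\lambda_j$ for each positive $\lambda_j$ with $j\le r$ shows that $e_{r+k}(\Sigma,\alpha)\le e_k(P\Sigma,\alpha)$. Weyl's inequality gives $\sum_{j>r}\lambda_j^2\le\operatorname{tr}\Omega^2\le MN$. Theorem 1 now gives the upper bound.

For the converse, choose $s$ with $\max(k^5,\sqrt N)\ll s\ll N$. Theorem 2(iv) supplies a matrix $\Sigma_0$ of order $N/(2r)$ for which, with equal coefficients, both $e_k$ and $e_0$ tend to one. Take $\Omega=\frac12I_{2r}\otimes\Sigma_0$, so that $\|\Omega\|_1=N/2+o(N)$. Let row $j$ of $\Lambda$ equal $2^{-1/2}$ on block $2j-1$, $-2^{-1/2}$ on block $2j$, and zero elsewhere. The subspace of vectors with identical blocks contains $\alpha$, is preserved by $\Omega$, and is annihilated by $\Lambda$. Hence $e_k$ and $e_0$ both tend to $1/2$. ∎

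## C Proofs of Theorems 3 and 4

All $o_p(1)$ terms below are uniform over the designs considered.

Write $\Sigma=\Xi\Gamma\Xi'$, where $\Gamma$ is the diagonal matrix of positive eigenvalues and $\Xi'\Xi=I$. Then $X/\sqrt T=\Psi\Gamma^{1/2}\Xi'$, where $\Psi$ has independent $N(0,1/T)$ entries. For such a matrix with $m\le T$ columns, all singular values lie within $(\sqrt m+x)/\sqrt T$ of one with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek (2001, Theorem II.13)). Hence $\Theta=\Psi'\Psi-I$ has $\|\Theta\|=o_p(1)$, and

$$(1-\|\Theta\|)\Sigma\preceq\hat\Sigma\preceq(1+\|\Theta\|)\Sigma. \tag{C.1}$$

Let $\tilde\alpha$ be a least squares estimator and $\zeta=\|\tilde\alpha-\alpha\|_{\hat\Sigma}$. Then $\mathrm E\zeta^2\le\operatorname{Var}(\epsilon_t)N/T\to0$. Put $\hat e_k=e_k(\hat\Sigma,\tilde\alpha)=\|\hat\alpha_k-\tilde\alpha\|^2_{\hat\Sigma}$. Uniformly in $k$,

$$L(\hat\alpha_k)=\hat e_k+o_p(1),\qquad\hat e_k\le\hat e_0\le1+o_p(1). \tag{C.2}$$

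We may thus work with $\hat e_k$, which is nonincreasing in $k$.

Finally, let $\sigma=\Sigma\alpha$. Gaussianity gives $\operatorname{Var}(x_ty_t)=\operatorname{Var}(y_t)\Sigma+\sigma\sigma'\preceq2\operatorname{Var}(y_t)\Sigma$, so

$$\mathrm E\|\hat\sigma-\sigma\|_{I+\Sigma}^2\le2\operatorname{Var}(y_t)(2N+s)/T\to0. \tag{C.3}$$

### C.1 Upper Bounds

We first show that $\hat e_k\le1/(1+\kappa)+o_p(1)$. By monotonicity we may assume $k\le\lceil\sqrt s\rceil$. If $\hat e_k\le\zeta$ there is nothing to prove. Otherwise apply Appendix A to $(\hat\Sigma,\tilde\alpha)$. For $j\le k$,

$$\alpha'g_j\ge\hat e_j-\zeta\sqrt{\hat e_j}\ge(1-\sqrt\zeta)\hat e_j.$$

Bessel's inequality for the true $\alpha$ thus gives $\bar\mu\le1+o_p(1)$. By (C.1), each ordered eigenvalue of $\hat\Sigma$ is at most $1+\|\Theta\|$ times that of $\Sigma$. The claim now follows from (A.4) and (C.2).

Next, suppose that a weight vector $w$ satisfies $\|w-\alpha\|_\Sigma=o_p(1)$. Least squares over any space containing $w$ returns a vector $a$ with $\|a-\tilde\alpha\|_{\hat\Sigma}\le\|w-\tilde\alpha\|_{\hat\Sigma}=o_p(1)$. Hence $L(a)=o_p(1)$.

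If $\gamma\to0$, this applies to $w=\hat\sigma$, by (B.1) and (C.3). This completes the upper bounds in Theorem 3.

It also applies to the clipped weights. Indeed, $d=\hat w-\alpha$ satisfies

$$|d_i|\le\min\{2c_N/\sqrt N,\ |\beta_i|+|\hat\sigma_i-\sigma_i|\},$$

and therefore

$$\|d\|_\Sigma^2=\|d\|^2+d'\Delta d\le\frac{4c_Ns}N+2\|\hat\sigma-\sigma\|^2+\frac{4c_N^2s}N=o_p(1).$$

This proves Theorem 4.

### C.2 Lower Bounds

In part (ii) there is nothing to prove if $\kappa\to\infty$. If the condition in part (i) fails, then along a subsequence $\gamma$ is bounded away from zero and $\kappa$ is bounded. By monotonicity in $k$, it is therefore enough to treat $\kappa\to\kappa_0\in(0,\infty)$.

We use Choice A for part (ii), and Choice B with $\kappa_0>1$ for part (i). In both cases $\tau$ is bounded, and $e^*\le1$ is bounded away from zero. Take $D\ge\sup\tau$, so that the high nodes exceed one. We show that

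$$\hat R_k\ge e^*\big\{1-16\sqrt{(1+\theta)/D}\big\}-o(1). \tag{C.4}$$

A large fixed $D$ then proves (i). Letting $D\to\infty$ and then $\delta\to0$ proves (ii).

*Step 1: separating the nodes.* Since $e^*>0$, the $k+1$ nodes in (B.3) are distinct and their weights are positive. Let $\ell_j=\prod_{i\ne j}|1-\lambda_j/\lambda_i|^{-1}$ be the absolute Lagrange coefficients for evaluation at zero. Lagrange interpolation and the equality case of Cauchy–Schwarz give

$$\sum_j\ell_j^2/w_j=1/e^*. \tag{C.5}$$

For a small fixed $\eta>0$, replace the nodes in the design of Appendix B.3 by

$$\lambda_j^*=\lambda_j\exp\Big(\eta\sum_{i<j}\lambda_i^{-1}\Big),$$

and keep the blocks and weights as they are. Since $\sum_i\lambda_i^{-1}\le\tau(1+\theta)$, each node grows by a factor $1+O(\eta)$. The strict inequalities (B.4) keep the design in $\mathcal D(N,s)$.

Let $I_j=[\lambda_j^*-\eta/4,\lambda_j^*+\eta/4]$. The nodes are bounded away from zero, so for small $\eta$ every $z_j\in I_j$ satisfies $|\log(z_j/\lambda_j^*)|\le\eta/(2\lambda_j)$. It follows that $z_{j+1}/z_j\ge\lambda_{j+1}/\lambda_j$. The intervals are therefore disjoint, and the absolute Lagrange coefficients of the points $z_j$ are at most $\ell_j$. Consequently

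$$1\le\sum_j\ell_j\min_{I_j}|p|\qquad(p\in\mathcal P_k).$$

Let $\hat S=XX'/T$ and $Y=X\tilde\alpha/\sqrt T$, so that $\hat e_k=\min_{p\in\mathcal P_k}\|p(\hat S)Y\|^2$. Let $\hat P_j$ be the spectral projection of $\hat S$ for $I_j$. By Cauchy–Schwarz,

$$1/\hat e_k\le\sum_j\ell_j^2/\|\hat P_jY\|^2. \tag{C.6}$$

*Step 2: the sample projections.* Let $\psi_j$ and $\Theta_j$ be the columns of $\Psi$ and $\Theta$ that belong to node $j$. As $\hat S=\Psi\Gamma\Psi'$, we have $(\hat S-\lambda_j^*I)\psi_j=\Psi\Gamma\Theta_j$.

The nodes are $O(k^2)$, and all other eigenvalues of $\Sigma$ are bounded. The submatrix of $\Theta$ on the $k+1$ nodes has norm $O_p(\sqrt{k/T})$. Since $k^5=O(s)=o(T)$,

$$\max_j\|\psi_j-\hat P_j\psi_j\|\le\frac4\eta\max_j\|\Psi\Gamma\Theta_j\|=O_p\big(\sqrt{k^5/T}+\sqrt{N/T}\big)=o_p(1).$$

For any vector $c$ we also have $|\psi_j'\Psi c-c_j|\le\|\Theta\|\|c\|$. Taking the inner product of $\hat P_j\Psi c$ with $\psi_j$ gives, simultaneously for all nodes $j$ and all $c$,

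$$\|\hat P_j\Psi c\|\ge|c_j|-o_p(1)\|c\|, \tag{C.7}$$

where the $o_p(1)$ term depends only on $X$.

*Step 3: randomizing the coefficients.* On the block of each high index $j$, multiply the coefficients by $U_j$. The $U_j$ are uniform on $[1/2,1]$, and independent of each other and of $(X,\epsilon)$. Every realization lies in $\mathcal D(N,s)$, so the risk averaged over the $U_j$ is a lower bound for $\hat R_k$.

We have $Y=\Psi c+Y_\epsilon$, where $c=\Gamma^{1/2}\Xi'\alpha$ satisfies $\|c\|^2\le2$. The vector $Y_\epsilon$ has norm $\zeta$ and does not involve the $U_j$.

For low $j$, we have $|c_j|\ge\sqrt{w_j}$. Moreover $w_j\ge e^*\ell_j^2$ by (C.5), and $\ell_j\ge\prod_{i<j}\nu_i/\nu_j$ is bounded away from zero by (A.5). Hence (C.7) gives $\|\hat P_jY\|^2\ge(1-o_p(1))w_j$ for all low $j$.

For high $j$, the term of $Y$ that involves $U_j$ is $U_j\Psi c^{(j)}$ for a fixed vector $c^{(j)}$. Lemma 2 gives

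$$(c_j^{(j)})^2=(1-\delta)\|c^{(j)}\|^2\ge w_j^*.$$

By (C.7), $\|\hat P_j\Psi c^{(j)}\|\ge\sqrt{w_j^*}/2$ for all high $j$, on an event determined by $X$ whose probability tends to one.

On this event, condition on everything except $U_j$. Then $\|\hat P_jY\|\ge\sqrt{w_j^*}\,|U_j-u|/2$ for some number $u$. The density of $U_j$ is at most 2, and $\int_{\mathbb R}\min(1,a^2/x^2)\,dx=4a$ for $a>0$. The conditional mean of $\min\{1,e^*\ell_j^2/\|\hat P_jY\|^2\}$ is therefore at most $16\ell_j\sqrt{e^*/w_j^*}$.

Let $H=e^*\sum_{j\text{ high}}\ell_j^2/\|\hat P_jY\|^2$. By Cauchy–Schwarz, (C.5) and (A.5),

$$\mathrm E\min(1,H)\le16\sum_{j\text{ high}}\Big(\frac{e^*\ell_j^2}{w_j}\Big)^{1/2}\frac1{\sqrt{D\nu_j}}+o(1)\le16\sqrt{\frac{1+\theta}D}+o(1).$$

Finally, (C.5) and (C.6) give $e^*/\hat e_k\le1+o_p(1)+H$. Hence

$$\min(1,\hat e_k)\ge e^*\{1-\min(1,H)\}-o_p(1),$$

where the last term may be taken to lie in $[0,1]$. Taking expectations and using (C.2) proves (C.4). ∎
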